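# Semilocal Convergence of Newton's Method with First-Step Constants: An Exact Criterion for Moderate Restricted Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton's method in Banach spaces under the hypotheses of Argyros, Magreñán, Orcos and Sarría. The data are a bound $\eta$ for the first step, two constants $H,K$ measured along that step, a center-Lipschitz constant $L_0$, and a Lipschitz constant $L$ on the ball of radius $\rho=1/L_0-\eta$ about the first iterate. We give an explicit inequality that is necessary for these data to guarantee convergence. It is also sufficient, with optimal error bounds, whenever $H\eta+L\rho\le L_0(\eta+\rho)$. Both statements extend to smaller radii with $3L_0(\eta+\rho)\ge1$. For real scalar equations the inequality is also sufficient when $L<(3+\sqrt{10})L_0$, and this constant is sharp. For such equations and arbitrary $L$, we characterize guaranteed convergence from all points between the first iterate and the solution. Examples and an application are included.

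**Keywords:** Banach space; Newton's method; semi-local convergence; restricted convergence domain; necessary and sufficient criterion

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $D\subseteq E_1$ be open and convex, and let $G:D\to E_2$ be Fréchet differentiable. We want to approximate a solution $z^*$ of

$$G(x)=0. \tag{1}$$

Integral equations, boundary value problems and optimality conditions all lead to Equation (1). The standard way to solve it is Newton's method

$$z_{n+1}=z_n-G'(z_n)^{-1}G(z_n),\qquad n=0,1,2,\dots \tag{2}$$

A semi-local theorem deduces convergence from information available near $z_0$. If $\|z_1-z_0\|\le\eta$ and $G'(z_0)^{-1}G'$ has Lipschitz constant $T$ on $D$, the criterion of Kantorovich [2] is $2T\eta\le1$.

This criterion has been weakened by using a center-Lipschitz constant $L_0$ [3,4], and constants $H,K$ that involve only the first step [5]. Argyros, Magreñán, Orcos and Sarría [1] also replace $T$ by a Lipschitz constant $L$ on the ball of radius $\rho=1/L_0-\eta$ about $z_1$. Other restricted domains are used in [6,7], and criteria involving only $L_0$ appear in [8,9]. These works give sufficient conditions. We ask for the weakest condition that the data of [1] allow.

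As motivation, take

$$G(x)=x^3-p,\qquad z_0=1,\qquad D=(p,2-p),\qquad p=0.28.$$

The majorizing sequence of [1] passes $1/L_0$ at its third step and gives no information. Nevertheless, the same five constants do force convergence (Example 1).

We compute the exact envelope of the derivative permitted by the data, for any radius $\rho\le1/L_0-\eta$. It yields an explicit criterion, called (C) below, with the following properties. The sufficiency statements assume that a suitable ball about $z_1$ lies in $D$.

- If $3L_0(\eta+\rho)\ge1$, as is the case in [1], then (C) is necessary (Theorem 2).
- If $H\eta+L\rho\le L_0(\eta+\rho)$, then (C) is sufficient in all Banach spaces, with optimal error bounds (Theorems 1 and 2). This range contains all $L\le L_0$, as well as data with arbitrarily large $L/L_0$.
- On the real line, (C) is also sufficient for $L<(3+\sqrt{10})L_0$. For larger $L$, one further inequality decides whether convergence is guaranteed from all points between $z_1$ and $z^*$ (Theorem 3).
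- For the radius of [1] and equality in (C), the range valid for all Banach spaces cannot be enlarged (Theorem 4).

Theorem 1 contains the convergence theorem of [1] for all values of the constants. Outside the stated range, we do not determine the exact threshold for general Banach spaces.

Section 2 contains the convergence analysis, Section 3 the numerical examples, and Section 4 an application.

## 2. Semi-Local Convergence Analysis

We begin with the majorizing sequence. Let $\eta,\rho,H,K,L_0,L$ be positive parameters with

$$H\le K\le L_0,\qquad L_0b\le1,\qquad\text{where } b=\eta+\rho .$$

The radius used in [1] corresponds to $L_0b=1$. Put

$$a=\max\{0,\eta-\rho\},\qquad K_1=\min\{K,L\},\qquad h=\min\{H\eta,\ Ka+K_1(\eta-a)\},$$

and define

$$\omega(t)=\begin{cases}Kt,&0\le t\le a,\\ \min\{Ka+K_1(t-a),\ h+L(\eta-t)\},&a<t\le\eta,\\ \min\{L_0t,\ h+L(t-\eta)\},&\eta\le t\le b.\end{cases} \tag{3}$$

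Then $0\le\omega(t)\le L_0t$, $\omega(\eta)=h$, and $\omega(t)\le Kt$ on $[0,\eta]$. The function $\omega$ is $L$-Lipschitz on $(a,b]$; note that if $L<L_0$, the last minimum equals its second entry. It is concave and strictly increasing on $[\eta,b]$. Its only possible discontinuity is a downward jump at $a$, when $a>0$.

Set

$$f(t)=\eta-t+\int_0^t\omega(s)\,ds,\qquad \beta=f(\eta),\qquad n_f(t)=t+\frac{f(t)}{1-\omega(t)} .$$

We have $0<\beta\le K\eta^2/2$. The function $f$ is strictly decreasing on $[0,b]$ and strictly convex on $[\eta,b]$. Our criterion is

$$f(b)\le0,\qquad\text{that is,}\qquad\int_0^{\eta+\rho}\omega(t)\,dt\le\rho. \tag{C}$$

Under (C), $f$ has a unique zero $r^*\in(\eta,b]$. By convexity, $t<n_f(t)<r^*$ on $[\eta,r^*)$, and the iterates $\tau_0=0$, $\tau_1=\eta$, $\tau_{n+1}=n_f(\tau_n)$ increase to $r^*$.

We also use the condition

$$H\eta+L\rho\le L_0b. \tag{B}$$

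Under (B), $\omega(t)=h+L(t-\eta)$ on $[\eta,b]$, so (C) reads

$$\beta\le(1-h)\rho-\tfrac12L\rho^2. \tag{4}$$

If (B) fails, then $L>L_0$, $K_1=K$, $h=H\eta$ and $h+L\rho>L_0b>Ka$. In that case $\omega$ has no jump, is $L$-Lipschitz on $[0,b]$, and equals $L_0t$ near $b$.

Define $s_0=0$, $s_1=\eta$, $s_2=\eta+\beta/(1-h)$ and, for $n\ge1$ with $s_{n+1}<b$,

$$s_{n+2}=s_{n+1}+\frac1{1-\omega(s_{n+1})}\int_{s_n}^{s_{n+1}}\min\{L(t-s_n),\ \omega(t)+\omega(s_n)\}\,dt. \tag{5}$$

This sequence increases to a limit $s^*\le b$ provided that

$$s_n<b\quad\text{for all } n. \tag{M}$$

**Lemma 1.** **(a)** *Under (B), conditions (M) and (C) are equivalent. When they hold, $s_n=\tau_n$ and $s^*=r^*$.*

**(b)** *Let $L_0b=1$. Suppose that the majorizing sequence of [1],*

$$t_0=0,\quad t_1=\eta,\quad t_2=\eta+\frac{K\eta^2}{2(1-H\eta)},\quad t_{n+2}=t_{n+1}+\frac{L(t_{n+1}-t_n)^2}{2(1-L_0t_{n+1})}\quad(n\ge1), \tag{6}$$

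*satisfies $L_0t_n<1$ for all $n$. Then (M) holds, and $s_{n+1}-s_n\le t_{n+1}-t_n$ for all $n$.*

**Proof.** (a) Under (B), the minimum in Equation (5) is its first entry, and $f$ is quadratic on $[\eta,b]$ with $f''=L$. Hence, if $s_{n+1}=n_f(s_n)$, the integral equals $f(s_{n+1})$. By induction, $\{s_n\}$ is the Newton sequence of $f$ for as long as it is defined. Thus (C) gives $s_n<r^*\le b$. Conversely, (M) gives $f(s_n)=(1-\omega(s_n))(s_{n+1}-s_n)\to0$, so $f(s^*)=0$.

(b) The inequality holds for $n=0,1$ because $\beta\le K\eta^2/2$ and $h\le H\eta$. If it holds up to $n$, then $s_{n+1}\le t_{n+1}<b$ and $\omega(s_{n+1})\le L_0t_{n+1}$. Comparing Equations (5) and (6) gives it for $n+1$. $\square$

We write $S(z,r)$ and $\bar S(z,r)$ for open and closed balls. The conditions (A) are as follows, with $F=G'(z_0)^{-1}G$.

- $(A_1)$ $z_0\in D$, $G'(z_0)$ has a bounded inverse, $z_1\in D$, and $\|z_1-z_0\|\le\eta$.
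- $(A_2)$ $\|F'(x)-I\|\le L_0\|x-z_0\|$ for $x\in D$.
- $(A_3)$ $\|F'(x)-F'(y)\|\le L\|x-y\|$ for $x,y\in D_0:=S(z_1,\rho)\cap D$.
- $(A_4)$ $\|F'(z_1)-I\|\le H\|z_1-z_0\|$.
- $(A_5)$ $\|F'(z_0+\theta(z_1-z_0))-I\|\le K\theta\|z_1-z_0\|$ for $\theta\in[0,1]$.

The hypotheses of [1, Theorem 1] imply (A) with $L_0b=1$. The ordering $H\le K\le L_0$ is no restriction, since we may replace $K$ by $\min\{K,L_0\}$ and then $H$ by $\min\{H,K\}$.

**Lemma 2.** *Under (A), $\|F(z_1)\|\le\beta$ and*

$$\|I-F'(x)\|\le\omega(\eta+\|x-z_1\|)<1\qquad\text{for all }x\in D_0. \tag{7}$$

**Proof.** For $0\le t\le\eta$, let $z(t)=z_0+(t/\eta)(z_1-z_0)$ and $g(t)=\|I-F'(z(t))\|$. Then $g(t)\le Kt$ and $g(\eta)\le H\eta$. For $t>a$ we have $z(t)\in D_0$, so $g$ is $L$-Lipschitz on $(a,\eta]$. Therefore

$$g(t)\le Ks+L(t-s)\qquad\text{for } a<s\le t\le\eta.$$

Taking $s=t$, or letting $s\downarrow a$, gives $g(t)\le Ka+K_1(t-a)$. It follows that $g(\eta)\le h$, and then that $g\le\omega$.

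Since $F(z_1)=F(z_1)-F(z_0)-(z_1-z_0)$, the mean value inequality yields $\|F(z_1)\|\le\int_0^\eta\omega=\beta$. Finally, for $x\in D_0$, the norm $\|I-F'(x)\|$ is at most $L_0(\eta+\|x-z_1\|)$ by $(A_2)$, and at most $h+L\|x-z_1\|$ by $(A_3)$. $\square$

We can now state the convergence theorem.

**Theorem 1.** *Suppose that (A) and (M) hold and that $\bar S(z_1,s^*-\eta)\subseteq D$. Under (B), condition (M) may be replaced by (C). Then Newton's method is well defined, $z_n\in\bar S(z_1,s^*-\eta)$ for $n\ge1$, and $\{z_n\}$ converges to a solution $z^*$ of Equation (1). Moreover,*

$$\|z_{n+1}-z_n\|\le s_{n+1}-s_n,\qquad\|z^*-z_n\|\le s^*-s_n\qquad(n\ge0). \tag{8}$$

*There is no other solution in $D\cap S(z_0,2/L_0-s^*)$.*

**Proof.** The first estimate in Equation (8) holds for $n=0$ by $(A_1)$. It holds for $n=1$ by Lemma 2 and the Banach lemma.

Assume that it holds up to some $n\ge1$. For $\theta\in[0,1]$, put $x=z_n+\theta(z_{n+1}-z_n)$ and $t=s_n+\theta(s_{n+1}-s_n)$. Then $\|x-z_1\|\le t-\eta$, so $x\in D_0$. By $(A_3)$ and Equation (7),

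$$\|F'(x)-F'(z_n)\|\le\min\{L(t-s_n),\ \omega(t)+\omega(s_n)\}.$$

Since $F(z_{n+1})=\int_0^1(F'(x)-F'(z_n))(z_{n+1}-z_n)\,d\theta$, we obtain

$$\|F(z_{n+1})\|\le(1-\omega(s_{n+1}))(s_{n+2}-s_{n+1}). \tag{9}$$

Equation (7) also gives $\|F'(z_{n+1})^{-1}\|\le(1-\omega(s_{n+1}))^{-1}$, which completes the induction.

Thus $\{z_n\}$ is a Cauchy sequence. Its limit satisfies Equation (8), and is a solution by Equation (9). If $y\in D$ is any solution, the mean value inequality for $x-F(x)$ gives

$$\|y-z^*\|\le\tfrac12L_0(\|y-z_0\|+s^*)\,\|y-z^*\|.$$

This proves the uniqueness statement. $\square$

The next result is the converse.

**Theorem 2.** *Let $E_1=E_2=D=E$ be any nonzero real Banach space.*

**(a)** *Suppose that (C) fails. If $L_0b=1$, some operator satisfying (A) has no zero. If $1/3\le L_0b<1$, some operator satisfying (A) has a Newton sequence that enters a cycle of period two.*

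**(b)** *Suppose that (B) and (C) hold. For each $n$, each bound in Equation (8) is the supremum of its left side over the operators satisfying (A).*

*In particular, if (B) holds and $3L_0b\ge1$, then Newton's method converges to a solution for every such operator if and only if (C) holds.*

**Proof.** Call a continuous function $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is $L$-Lipschitz on $(\eta-\rho,b)$ and

$$|\varphi(t)|\le L_0|t|\ \text{ on }\mathbb R,\qquad|\varphi(t)|\le Kt\ \text{ on }[0,\eta],\qquad|\varphi(\eta)|\le H\eta .$$

Choose $\hat x\in E$ and $\lambda\in E^*$ with $\|\hat x\|=\|\lambda\|=\lambda(\hat x)=1$. For admissible $\varphi$, the operator

$$G(x)=x-\Big(\eta+\int_0^{\lambda(x)}\varphi(t)\,dt\Big)\hat x \tag{10}$$

satisfies (A) with $z_0=0$ and $z_1=\eta\hat x$. Its zeros and Newton iterates lie on $\mathbb R\hat x$ and correspond to those of $f_\varphi(t)=\eta-t+\int_0^t\varphi$.

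Take $\varphi=0$ on $(-\infty,0]$ and $\varphi=\omega$ on $[0,b]$. If $\omega$ jumps at $a$, lower it on $[a-\varepsilon,a]$ so that $\varphi$ is continuous and nonnegative. On $[\eta,b]$ we then have $f_\varphi=f-d_\varepsilon$, where $0\le d_\varepsilon\to0$ as $\varepsilon\to0$.

(a) Choose $\varepsilon$ with $f_\varphi(b)>0$. If $L_0b=1$, let $\varphi$ rise linearly to $1$ on an interval starting at $b$ of length less than $f_\varphi(b)$, and keep it equal to $1$ afterwards. Then $\varphi$ is admissible and $f_\varphi>0$ on $\mathbb R$.

Now let $1/3\le L_0b<1$. Every Newton step from $[\eta,b]$ advances by at least $f_\varphi(b)$, so there is a first iterate $u>b$. Choose $c$ with $L_0b<c<\min\{1,L_0u\}$, and let $\varphi$ be affine on $[b,u]$ with $\varphi(u)=c$. Then $f_\varphi$ is strictly convex on $[\eta,u]$, so $f_\varphi(u)>0$. The next iterate is $v=u+f_\varphi(u)/(1-c)$.

Because $1/3<c<1$, we have $-c<2c-1<c$. Hence $\varphi$ can be continued to $[u,v]$ with values in $[-c,c]$, mean value $2c-1$, and $\varphi(v)=c$. Put $\varphi=c$ after $v$. Then $\varphi$ is admissible and $f_\varphi(v)=-f_\varphi(u)$, so the iterate after $v$ is $u$.

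(b) Continue $\varphi$ by a constant after $b$. As $\varepsilon\to0$, the $n$th Newton iterate of $f_\varphi$ tends to $\tau_n=s_n$, and the zero of $f_\varphi$ in $[\eta,b]$ tends to $r^*=s^*$. $\square$

For scalar equations we can dispense with (B). For $\eta\le u<v\le b$ and $\ell=v-u$, put

$$q(u,v)=\int_0^1\min\{\omega(u)+\omega(v)+\omega(u+\theta\ell),\ \ \omega(v)+L\theta\ell,\ \ \omega(u)+L(1-\theta)\ell\}\,d\theta . \tag{11}$$

This quantity is nondecreasing in $v$. Given (C), consider the condition

$$q(u,n_f(u))<1\quad\text{for all }u\in[\eta,r^*). \tag{Q}$$

**Theorem 3.** *Let $E_1=E_2=\mathbb R$ and suppose that (C) holds.*

**(a)** *Assume (A), (Q) and $\bar S(z_1,r^*-\eta)\subseteq D$. Then this ball contains a solution $z^*$, and Newton's method converges to $z^*$ from $z_0$ and from every point strictly between $z_1$ and $z^*$.*

**(b)** *If (Q) fails at $u$, there is a function on $\mathbb R$ satisfying (A), with $z_0=0$, $z_1=\eta$ and a unique zero $z^*>u$, for which $u$ has period two under Newton's method. If $u$ is one of the $\tau_n$, the sequence starting at $z_0$ enters this cycle.*

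**(c)** *Condition (Q) holds if (B) holds or if $L<(3+\sqrt{10})L_0$.*

**(d)** *If (B) fails, $L\ge(3+\sqrt{10})L_0$, $L_0b=1$ and $f(b)=0$, then (Q) fails at $\tau_n$ for all large $n$.*

**Proof.** (a) Choose $\sigma=\pm1$ so that $g(t)=-\sigma F(z_1+\sigma(t-\eta))$ satisfies $g(\eta)\ge0$, and put $\varphi=1+g'$. In the variable $t$, Newton's method is the iteration of

$$N(t)=t+\frac{g(t)}{1-\varphi(t)} .$$

By Lemma 2 and $(A_3)$, $g(\eta)\le f(\eta)$, and on $[\eta,r^*)$ the function $\varphi$ is $L$-Lipschitz with $|\varphi|\le\omega$. So $g$ is strictly decreasing, $g\le f$, and $g$ has a unique zero $x^*\in[\eta,r^*]$. Furthermore,

$$u<N(u)\le n_f(u)<r^*\quad(\eta\le u<x^*),\qquad N(v)<v\quad(x^*<v<r^*). \tag{12}$$

We claim that there are no points $u,v$ with

$$\eta\le u<x^*<v<r^*,\qquad N(u)\ge v,\qquad N(v)\le u. \tag{13}$$

Such points would satisfy $g(u)\ge(1-\varphi(u))\ell$ and $-g(v)\ge(1-\varphi(v))\ell$, where $\ell=v-u$. Adding these inequalities and using $g(u)-g(v)=\int_u^v(1-\varphi)$ gives

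$$J(\varphi):=\int_0^1\big[\varphi(u)+\varphi(v)-\varphi(u+\theta\ell)\big]\,d\theta\ge1 .$$

The integrand is bounded by each of the three entries in Equation (11). Since $v\le n_f(u)$, we get $1\le q(u,v)\le q(u,n_f(u))$, contrary to (Q).

If $x^*=r^*$, Equation (12) shows that every orbit starting in $[\eta,x^*)$ increases to $x^*$. Suppose that $x^*<r^*$, and let $V=N(u_0)<r^*$ be the maximum of $N$ on $[\eta,x^*]$. For $x^*<v\le V$, the claim gives $N(v)>u_0$. Hence $N$ maps $[\eta,V]$ continuously into itself.

The set $\Lambda$ of limit points of an orbit in this interval is compact, and $N(\Lambda)=\Lambda$. Choose $u,v\in\Lambda$ with $N(u)=\max\Lambda$ and $N(v)=\min\Lambda$. Equation (12) gives $u\le x^*\le v$. Since Equation (13) is impossible, $u=x^*$ or $v=x^*$. In the first case $\max\Lambda=x^*$, so $v=x^*$ and $\Lambda=\{x^*\}$. The second case is symmetric.

(c) Under (B), the third entry in Equation (11) is at most $\omega(u)+L\ell=\omega(v)$, which is less than $1$ for $v=n_f(u)$.

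Suppose that (B) fails, so that $L>L_0$. Drop the first entry in Equation (11), use $\omega(t)\le L_0t$ in the other two, and integrate. This gives

$$q(u,v)\le L_0u+\kappa\ell,\qquad\kappa=\frac{L^2+2LL_0-L_0^2}{4L}. \tag{14}$$

Extend $\omega$ by $L_0t$ to $[b,1/L_0]$. Then $1-\omega$ is convex and nonnegative on $[\eta,1/L_0]$ and vanishes at the right endpoint. Therefore

$$f(u)=\int_u^{r^*}(1-\omega)\le\tfrac12(1-\omega(u))(1/L_0-u).$$

For $v=n_f(u)$ this means $\ell\le(1-L_0u)/(2L_0)$. So (Q) holds if $\kappa<2L_0$, which is equivalent to $L<(3+\sqrt{10})L_0$.

(b) By (c), condition (B) fails, so $\omega$ is continuous. Let $v=n_f(u)$, and define on $[u,v]$

$$\varphi_-(t)=\max\{-\omega(t),\ \omega(u)-L(t-u),\ \omega(v)-L(v-t)\}.$$

This function is $L$-Lipschitz, satisfies $|\varphi_-|\le\omega$, and agrees with $\omega$ at $u$ and $v$. Moreover, $J(\varphi_-)=q(u,v)\ge1$, whereas $J(\omega)\le\omega(v)<1$. Some convex combination $\varphi$ of the two therefore has $J(\varphi)=1$.

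Extend $\varphi$ by $\omega$ to the rest of $[0,b]$ and by constants to $\mathbb R$. It is admissible, and

$$f_\varphi(u)=(1-\varphi(u))\ell,\qquad f_\varphi(v)=-(1-\varphi(v))\ell .$$

Thus Newton's method for Equation (10) exchanges $u$ and $v$, and the only zero lies between them. The last assertion holds because $f_\varphi=f$ on $[0,u]$.

(d) Near $b$ we have $\omega(t)=L_0t$ and $f(t)=L_0(b-t)^2/2$, so $n_f(u)-u=(1-L_0u)/(2L_0)$. As $u\to b$, the first entry in Equation (11) tends to $3$ and the others tend to $1$. Hence Equation (14) is an equality for $u$ near $b$. Since $\kappa\ge2L_0$ and $\tau_n\to b$, the assertion follows. $\square$

By Theorems 2 and 3, if $3L_0b\ge1$, then (C) and (Q) together are necessary and sufficient for the data to guarantee the conclusion of Theorem 3(a). This holds for every $L$. When $H=K=L_0$ there is also a closed form.

**Corollary 1.** *Let $E_1=E_2=\mathbb R$, $H=K=L_0\le L$ and $L_0b=1$. Newton's method converges from $z_0$ to a solution, for every function satisfying (A) and $\bar S(z_1,\rho)\subseteq D$, provided that*

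$$2L_0\eta\le1\qquad\text{and}\qquad(L^2+2LL_0-L_0^2)L_0\eta^2<8L(1-L_0\eta)^2. \tag{15}$$

*For $L\le12L_0$, these conditions are also necessary.*

**Proof.** Rescale so that $L_0=1$. Then $\omega(t)=t$, and (C) is $2\eta\le1$. By Equation (14), (Q) holds if $\kappa f(u)<(1-u)^2$ on $[\eta,r^*)$. The ratio

$$\frac{f(u)}{(1-u)^2}=\frac12-\frac{1-2\eta}{2(1-u)^2}$$

is nonincreasing, so it suffices to check $u=\eta$. That is the second inequality in Equation (15).

The first inequality is necessary by Theorem 2. If the second fails, decrease $\eta$ until $\kappa\eta^2=2(1-\eta)^2$. A function satisfying (A) for the smaller $\eta$, with $\rho=1-\eta$, also satisfies (A) for the original data.

At $u=\eta$ and $v=n_f(u)$ we now have $u+\kappa\ell=1$ and $\ell=u/\sqrt{2\kappa}$. The last two entries in Equation (11) meet at $\theta=(L-1)/(2L)$. The first entry can therefore be dropped if $(L-1)^2\ell\le4Lu$, that is, if

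$$\frac{(L-1)^4}{L(L^2+2L-1)}\le8 .$$

The left side increases for $L\ge1$ and equals $14641/2004<8$ at $L=12$. So $q(\eta,n_f(\eta))=1$, and Theorem 3(b) applies with $u=\tau_1$. $\square$

In general Banach spaces, restriction (B) is essential.

**Theorem 4.** *Suppose that $L_0b=1$, $f(b)=0$ and (B) fails. On $\mathbb R^3$ with the maximum norm there is an operator satisfying (A) for which the Newton equation at some iterate has no solution.*

**Proof.** Rescale so that $L_0=b=1<L$. Extend $\omega$ by $0$ for $t\le0$ and by $t$ for $t\ge1$, and put $\Omega(t)=\eta+\int_0^t\omega$. Choose $c\in(\eta,1)$ such that $\omega(t)=t$ for $t\ge c$. For such $t$, $\Omega(t)-t=(1-t)^2/2$.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,c]$ and to $1$ on $[(1+c)/2,\infty)$. Fix $j$ with $\tau_{j-1}>(1+c)/2$. The numbers $w_n=1-\tau_n$ satisfy $w_{n+1}=w_n/2$ for $n\ge j-1$. Put

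$$\nu=\min\{c,L-1\},\qquad\Delta(t)=\nu\int_{-\infty}^t\big(w_j/4-|s-\tau_j|\big)_+\,ds,\qquad\alpha=\Delta(\infty)=\nu w_j^2/16 .$$

Let $z_0=0$ and

$$G(x)=x-\big(\Omega(x_1),\ \ \Omega(x_1)-\Delta(x_1),\ \ \Omega(x_3)-\chi(x_3)\psi(x_3-x_2-\alpha)\big).$$

The function $\psi$, chosen below, vanishes on $(-\infty,0]$. Its derivative is nonnegative, supported in $[0,1]$, and $30\mu$-Lipschitz. The derivative of $\chi(x_3)\psi(x_3-x_2-\alpha)$ then has norm and Lipschitz constant at most $C\mu$, where $C$ depends only on $\chi$. Fix $0<\mu\le1/50$ with $C\mu\le\nu$.

*Step 1: conditions (A).* The rows of $I-G'(x)$ are

$$(\omega(x_1),0,0),\qquad(\omega(x_1)-\Delta'(x_1),0,0),\qquad(0,\ \chi\psi',\ \omega(x_3)-\chi\psi'-\chi'\psi).$$

The corrections occur only where the relevant coordinate is at least $c$. There $\omega\ge c\ge\nu$, and $\omega$ has slope $1\le L-\nu$. Hence all entries are nonnegative, each row sum is at most $\|x\|$, and each row is $L$-Lipschitz in the $\ell^1$ norm. Also, $z_1=(\eta,\eta,\eta)$ and $\|I-G'(t,t,t)\|=\omega(t)$ on $[0,\eta]$. So (A) holds.

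*Step 2: the Newton equations.* The matrix $G'(x)$ is lower triangular, with positive diagonal when $x_1,x_3<1$. The first coordinate of $z_n$ is $\tau_n$. The second coordinate of $z_{n+1}$ is

$$\tau_{n+1}-\Delta(\tau_n)-\Delta'(\tau_n)(\tau_{n+1}-\tau_n).$$

Let $1-W_n$ be the third coordinate of $z_n$, and let $y_n$ be the argument of $\psi$ at $z_n$. By induction, $y_n=-\alpha$ for $n\le j$ and $W_n=w_n$ for $n\le j+1$. Moreover,

$$y_{j+1}=3\alpha/2,\qquad y_n=w_n-W_n\quad(n\ge j+2). \tag{16}$$

For $n\ge j+1$ and $0<W_n\le w_n$, the third Newton equation is

$$\psi'(y_n)(y_n-y_{n+1})-\psi(y_n)=W_n(W_n/2-W_{n+1}). \tag{17}$$

*Step 3: a prescribed orbit.* For $n\ge j+1$ and $W_n>0$, prescribe

$$W_{n+1}=\max\{0,\ W_n/2-\mu y_n^2/W_n\},$$

with $y_n$ given by Equation (16). The right side $c_n$ of Equation (17) then lies in $(0,\mu y_n^2]$.

We have $W_{j+2}<w_{j+2}$. At each later step, $W_n/w_n$ either becomes zero or decreases by at least $2\mu(1-W_{j+2}/w_{j+2})^2$. So there is a first index $m$ with $W_m=0$.

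We check that $0<y_{n+1}\le\frac35y_n$ for $j+1\le n<m$.

- For $n=j+1$, we have $y_n\le w_n$, so $y_{n+1}\le\mu y_n$.
- For $n\ge j+2$ and $W_n\le w_n/6$, we have $y_{n+1}\le w_n/2\le\frac35y_n$.
- In the remaining case $y_n<5W_n$, so $y_{n+1}\le(\frac12+5\mu)y_n\le\frac35y_n$.

*Step 4: the choice of $\psi$.* Put $y_{m+1}=y_m/2$ and

$$\psi'(y)=\sum_{n=j+1}^{m+1}k_n\big(y_n/5-|y-y_n|\big)_+,\qquad k_m=0,\quad k_{m+1}=\mu .$$

The summands have disjoint supports in $(0,1)$. For $j+1\le n<m$, Equation (17) becomes

$$k_n\Big[\frac{y_n(y_n-y_{n+1})}5-\frac{y_n^2}{50}\Big]=c_n+\sum_{i>n}\frac{k_iy_i^2}{25}.$$

The bracket is at least $0.06\,y_n^2$, and $\sum_{i>n}y_i^2/25\le0.0225\,y_n^2$. Solving successively for $k_{m-1},\dots,k_{j+1}$ gives

$$0<k_n\le\frac{\mu+0.0225\cdot30\mu}{0.06}<30\mu .$$

Thus $\psi$ has the required properties, and Newton's method follows the prescribed orbit. At $z_m$, the third row of $G'$ vanishes, while the third component of $G$ is $\psi(y_m)>0$. $\square$

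For comparison, we list some earlier sufficient criteria.

- Kantorovich [2]:
$$2T\eta\le1 .$$
- Argyros [3]:
$$(L_0+T)\eta\le1 .$$
- Argyros and Hilout [4]:
$$\tfrac14\Big(4L_0+\sqrt{L_0T+8L_0^2}+\sqrt{L_0T}\Big)\eta\le1 .$$
- Argyros, Magreñán, Orcos and Sarría [1], with $L_0\eta<1$:
$$L_0K\eta^2\le2(1-\delta)(1-L_0\eta)(1-H\eta),\qquad\delta=\frac{2L}{L+\sqrt{L^2+8L_0L}}. \tag{18}$$

For $L_0,L\le T$, each criterion implies the next. By [1, Lemma 1], the last implies $L_0t_n<1$ for all $n$. Hence each implies (M), by Lemma 1(b). The bounds in Equation (8) are at most those of [1], and $\bar S(z_1,s^*-\eta)$ is contained in the ball required there.

**Remark 1.** **(a)** Equation (18) is the inequality used in the proof of [1, Lemma 1], whose statement solves it for $\eta$. When the leading coefficient of this quadratic inequality is negative, the printed formula selects the larger root. We read it with the smaller root, as the proof requires.

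**(b)** Under (B), the sequence $s_1,s_2,\dots$ is the classical Kantorovich sequence [2] started at $z_1$. What is added here is the exact evaluation of its data $\beta,h$ and the converse. Building a majorant by integrating a bound on the derivative is also classical; see [10]. The second entry of the minimum in Equation (5) comes from the center-Lipschitz analyses [8,9]. The exclusion of Equation (13) follows the idea of Coppel's theorem on interval maps without two-cycles [11].

**(c)** Let $L_0b=1$ and $\epsilon=H\eta+L\rho-1>0$, so that (B) fails. Integrating Equation (3) shows that (C) is

$$2L\beta\le(1-H\eta)^2+\frac{L_0\epsilon^2}{L-L_0},\qquad\beta=\frac{\eta^2}2\Big(K-\frac{(K-H)^2}{K+L}\Big).$$

Condition (M) holds if $2L\beta\le(1-H\eta)^2$. This follows by comparison, as in Lemma 1(b), with the Newton sequence of $\beta-(1-h)r+Lr^2/2$. Thus the undecided range for general Banach spaces is confined to the term containing $\epsilon^2$.

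## 3. Numerical Examples

**Example 1.** For the cubic equation of the Introduction, $F'(x)=x^2$ and $z_1=0.76$. The constants of [1] are

$$\eta=0.24,\quad H=1.76,\quad K=2,\quad L_0=2.72,\quad\rho=0.12764\ldots,\quad L=2(z_1+\rho)=1.77529\ldots$$

Equation (18) fails, its two sides being $0.313\ldots$ and $0.228\ldots$. In fact, Equation (6) gives

$$t_2=0.3397\ldots,\qquad t_3=0.4559\ldots>1/L_0=0.3676\ldots$$

So the argument of [1] does not cover $p=0.28$, although this value lies in the interval reported there.

On the other hand, (B) holds because $L<L_0$, and

$$\beta\le\tfrac12K\eta^2=0.0576<0.0592<(1-H\eta)\rho-\tfrac12L\rho^2 .$$

Hence Equation (4) holds, and Theorem 1 gives convergence.

**Example 2.** Let $L_0=1$ and $\rho=1-\eta$. Table 1 compares the largest $\eta$ allowed by Equation (18) with the exact threshold for guaranteed convergence from $z_0$. The first three thresholds are $3/4$, $(6\sqrt2-4)/7$ and $6/7$. They follow from Equation (4), since (B) holds at each of them. The last two follow from Corollary 1.

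**Table 1.** Thresholds for $\eta$, truncated to three decimals.

| $H$ | $K$ | $L$ | Spaces | Equation (18) | Exact threshold |
|---|---|---|---|---|---|
| 1/2 | 1/2 | 1/2 | all | 0.695 | 0.750 |
| 1/2 | 1 | 1 | all | 0.561 | 0.640 |
| 1/4 | 1/4 | 2 | all | 0.763 | 0.857 |
| 1 | 1 | 6 | $\mathbb R$ | 0.392 | 0.500 |
| 1 | 1 | 12 | $\mathbb R$ | 0.335 | 0.431 |

## 4. Application: Planck's Radiation Law

As in [1], locating the maximum of the blackbody energy density leads to

$$G(x)=e^{-x}-1+\frac x5=0 .$$

Take $z_0=3.2$, so that $z_1=5.2047\ldots$. The theorem of [1] requires $D$ to contain a closed ball about $z_0$ of radius at least $\eta>2$. Condition $(A_2)$ at $x=1.2$ then forces $L_0\eta>1.6$. So that theorem does not apply for any choice of $D$.

Theorem 1 needs only a ball about $z_1$. On $D=(3.1,\infty)$, conditions (A) hold with

$$\eta=2.01,\quad\rho=1,\quad H=0.111,\quad K=0.256,\quad L_0=0.27,\quad L=0.094 .$$

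Here $L_0b<1$, condition (B) holds, $\bar S(z_1,1)\subset D$, and

$$\beta\le\tfrac12K\eta^2<0.52<0.72<(1-H\eta)\rho-\tfrac12L\rho^2 .$$

By Equation (4) and Theorem 1, the Newton sequence starting at $3.2$ converges to $z^*=4.965114\ldots$.
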